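\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,dsfont,bm,booktabs}
\usepackage[authoryear, round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathds{E}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\R}{\mathds{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\A}{\bm{A}}
\newcommand{\g}{\bm{g}}
\newcommand{\Sig}{\bm{\Sigma}}

\title{An elementary proof of the predictive central limit theorem for
Metropolis-adjusted Dirichlet sequences via coupling}
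\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the Gaussian approximation of the posterior induced by a
Metropolis-adjusted Dirichlet (\textsc{mad}) sequence, due to Agnoletto, Rigon and Dunson.
The existing proof combines a martingale central limit theorem for almost sure conditional
convergence, a strong law for tail sums, and the theory of stable convergence. We give a short
proof that needs none of them. The future observations are generated from uniform variables,
and the same variables are used to generate an independent sample from a fixed distribution.
A second moment computation then shows that the centered posterior is asymptotically a weighted
sum of independent and identically distributed vectors. The argument gives the full result,
including its studentized form, under fewer assumptions on the weights.
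\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian model for discrete data can be specified through the law $P_n$ of the next
observation given the past, without writing down a prior. The classical example is the P\'olya
urn scheme of \citet{blackwell1973}. To share information between neighboring counts,
\citet{agnoletto2025} replaced the point masses of the urn with Metropolis--Hastings
(\textsc{mh}) kernels, obtaining the rule
\begin{equation}
P_n(A) = (1-w_n)P_{n-1}(A) + w_n K_{p_{n-1}}(A\mid y_n),
\label{eqn:rule}
\end{equation}
where $w_n\in(0,1)$ and $K_{p_{n-1}}$ is an \textsc{mh} kernel with target $P_{n-1}$. The
resulting Metropolis-adjusted Dirichlet (\textsc{mad}) sequence is conditionally identically
distributed (\textsc{cid}, \citealp{berti2004}), and $P_n$ converges to a random distribution
$P$. The law of $P$ given $y_{1:n}=(y_1,\ldots,y_n)$ is a martingale posterior
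\citep{fong2023}. The main theoretical result of \citet[Propositions~1 and~2]{agnoletto2025} is
a predictive central limit theorem, which states that this posterior is almost surely
asymptotically Gaussian around $P_n$, with a covariance that depends on $P$.

Because the limiting covariance is random and the statement concerns conditional laws, results of
this kind are usually derived from specialized martingale limit theory. Following
\citet{fortini2020,fortini2025}, the original proof applies the theorem of \citet{crimaldi2009}
on almost sure conditional convergence, verifies its hypotheses through a strong law of
\citet{crimaldi2016}, and studentizes by means of stable convergence \citep{hausler2015}. The
recent extension beyond \textsc{cid} sequences by \citet{battiston2026} also rests on martingale
central limit theorems. Closest to our approach is the parametric Bernstein--von Mises theorem of
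\citet[Theorems~2 and~3]{fong2024a}, who restart the recursion from a deterministic convergent
sequence and then apply a central limit theorem for infinite martingale arrays \citep{hall1980}.
Classical limit theory is enough in special models whose increments are exactly independent
\citep{fong2024b,agnoletto2026}, but the increments of \eqref{eqn:rule} are dependent.

In this paper, we show that the classical theory is enough for \textsc{mad} sequences as well.
The proof has three steps. First, as in \citet{fong2024a}, we fix the data sequence, so that the
limit of the predictive distributions is a constant $q$. Second, we generate the future from
uniform variables and compare each increment with the one that the same uniform variable would
produce if the predictive distribution were frozen at $q$. The errors are orthogonal and the
predictive distribution stays close to $q$, so their sum is negligible. Third, up to their
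weights, the frozen increments are bounded, independent and identically distributed (iid), so
their sum is asymptotically Gaussian.

The devices used in the second step are familiar. The quantile coupling is the one in Skorokhod's
representation theorem \citep[Theorem~25.6]{billingsley1995}, and urns have been compared
through shared uniform variables by, among others, \citet{ghiglietti2015}. Splitting a noise term
into its value at the limit point and a remainder is standard in stochastic approximation
\citep{polyak1992}. Our contribution is to combine them into a proof of the predictive central
limit theorem that neither cites nor reproves a martingale central limit theorem. We are not
aware of an earlier proof of this type. The complete argument is in
Appendix~\ref{app:proofs}, and Appendix~\ref{app:comparison} compares it with the original one.

\section{Metropolis-adjusted Dirichlet sequences}
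\label{sec:mad}

Let $\Y$ be a countable space, labeled so that $\Y\subseteq\{1,2,\ldots\}$. The labeling is
arbitrary, so multivariate count and binary data are included. Let $\cP$ be the set of
probability mass functions on $\Y$. We write $q,p_n,\ldots$ for elements of $\cP$ and
$Q,P_n,\ldots$ for the associated measures. By $q_n\to q$ in $\cP$ we mean pointwise convergence
to an element of $\cP$.

\begin{definition}[\citealp{agnoletto2025}]
\label{def:mad}
Fix a base kernel $k_*$, with $k_*(\cdot\mid y)\in\cP$ for each $y\in\Y$. The \textsc{mh} kernel
with target $q\in\cP$ is
\begin{equation}
\begin{aligned}
K_q(A\mid y) &= \one_A(y) + \sum_{x\in\Y}\{\one_A(x)-\one_A(y)\}\,\gamma_q(x,y)\,k_*(x\mid y),
\qquad A\subseteq\Y,\\
\gamma_q(x,y) &= \min\left\{1,\frac{q(x)k_*(y\mid x)}{q(y)k_*(x\mid y)}\right\}.
\end{aligned}
\label{eqn:kernel}
\end{equation}
Given $p_0\in\cP$ and weights $w_n\in(0,1)$, we call $(Y_n)_{n\ge1}$ a \textsc{mad} sequence if
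$Y_1\sim P_0$ and $Y_{n+1}\mid y_{1:n}\sim P_n$, with $P_n$ as in \eqref{eqn:rule}. Its law is
denoted by $\PP$.
\end{definition}

Taking $A$ to be a singleton in \eqref{eqn:kernel} gives the usual expression of the \textsc{mh}
kernel. We set $\gamma_q(x,y)=1$ when the denominator vanishes. This choice is immaterial,
because it only concerns states or proposals of probability zero.

\subsection{Bayesian properties}
\label{sec:bayes}

We begin with the facts needed to define the posterior. Part $(a)$ below is Theorem~1 of
\citet{agnoletto2025}; see also \citet{berti2023}. Its proof is the usual detailed balance
argument, which we include for completeness.

\begin{theorem}
\label{th:cid}
For every $q\in\cP$ and $A\subseteq\Y$,
\begin{equation}
\sum_{y\in\Y}K_q(A\mid y)\,q(y) = Q(A).
\label{eqn:stationary}
\end{equation}
Moreover, any \textsc{mad} sequence has the following properties.
\begin{itemize}
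\item[$(a)$] Each $(P_n(A))_{n\ge0}$ is a martingale and the sequence is \textsc{cid}, that is,
$\PP(Y_{n+j}\in\cdot\mid Y_{1:n})=P_n(\cdot)$ for all $n\ge0$ and $j\ge1$.
\item[$(b)$] There is a random $p\in\cP$ such that, $\PP$-a.s., $p_n\to p$ pointwise and in total
variation.
\end{itemize}
\end{theorem}

\subsection{Predictive resampling via uniform variables}
\label{sec:resampling}

From now on, fix $H\ge1$ and arbitrary sets $A_1,\ldots,A_H\subseteq\Y$. For a measure $Q$, let
$Q(\A)$ be the column vector with entries $Q(A_1),\ldots,Q(A_H)$. For $q\in\cP$ and $u\in(0,1)$,
define
\begin{equation*}
T(q,u)=\min\Big\{y\in\Y:\sum_{x\le y}q(x)\ge u\Big\},
\qquad
\g(q,u)=K_q\{\A\mid T(q,u)\}-Q(\A)\in[-1,1]^H.
\end{equation*}
If $U$ is uniform on $(0,1)$, then $T(q,U)$ has distribution $Q$. Hence, by
\eqref{eqn:stationary}, the vector $\g(q,U)$ has mean zero for every $q\in\cP$, and its
covariance matrix is
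\begin{equation}
\Sig(q)=\sum_{y\in\Y}K_q(\A\mid y)K_q(\A\mid y)^\top q(y)-Q(\A)Q(\A)^\top.
\label{eqn:sigma}
\end{equation}

Let $U_1,U_2,\ldots$ be iid uniform variables. Predictive resampling
\citep{fortini2020,fong2023}, started at time $n$ from a given $q_n\in\cP$, can be written as
\begin{equation}
p^{(n)}_n=q_n,\qquad
Y^{(n)}_j=T\big(p^{(n)}_{j-1},U_j\big),\qquad
P^{(n)}_j=(1-w_j)P^{(n)}_{j-1}+w_jK_{p^{(n)}_{j-1}}\big(\cdot\mid Y^{(n)}_j\big),
\label{eqn:resampling}
\end{equation}
for $j>n$. This defines a \textsc{mad} sequence with initial distribution $q_n$ and weights
$w_{n+1},w_{n+2},\ldots$, so Theorem~\ref{th:cid} provides a limit
$P^{(n)}=\lim_{j\to\infty}P^{(n)}_j$. Summing the increments in \eqref{eqn:resampling} gives
\begin{equation}
P^{(n)}(\A)-Q_n(\A)=\sum_{j>n}w_j\,\g\big(p^{(n)}_{j-1},U_j\big).
\label{eqn:series}
\end{equation}
The series converges almost surely, and also in $L^2$ because its partial sums are bounded.

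\subsection{Asymptotic behaviour}
\label{sec:asymptotics}

Let $s_n=\sum_{j>n}w_j^2$. We assume that $s_0<\infty$ and that $(r_n)_{n\ge1}$ is a sequence of
positive numbers with
\begin{equation}
r_ns_n\longrightarrow1,\qquad \sqrt{r_n}\,\sup_{j>n}w_j\longrightarrow0.
\label{eqn:weights}
\end{equation}
For instance, one can take $w_n=(\alpha+n)^{-\lambda}$ and $r_n=(2\lambda-1)n^{2\lambda-1}$, with
$\alpha>0$ and $\lambda\in(1/2,1]$. The key observation is that the first argument of $\g$ in
\eqref{eqn:series} can be replaced by a constant.

\begin{proposition}
\label{prop:coupling}
Assume \eqref{eqn:weights}. Let $(q_n)_{n\ge1}$ be a deterministic sequence with $q_n\to q$ in
$\cP$, and set
\begin{equation*}
\bm S_n=\sqrt{r_n}\,\big\{P^{(n)}(\A)-Q_n(\A)\big\},
\qquad
\bm L_n=\sqrt{r_n}\sum_{j>n}w_j\,\g(q,U_j).
\end{equation*}
Then $\E\|\bm S_n-\bm L_n\|^2\to0$, and both $\bm L_n$ and $\bm S_n$ converge in distribution to
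$\mathcal N_H\{\bm0,\Sig(q)\}$.
\end{proposition}

If $q_n$ is the predictive mass function $p_n$ computed from $y_{1:n}$, then $P^{(n)}$ is a draw
from the posterior of $P$. The predictive central limit theorem therefore follows by applying
Proposition~\ref{prop:coupling} to one data sequence at a time.

\begin{theorem}
\label{th:clt}
Consider a \textsc{mad} sequence satisfying \eqref{eqn:weights}, and set $\Sig=\Sig(p)$ and
$\Sig_n=\Sig(p_n)$. With $\PP$-probability one, the following hold as $n\to\infty$, for every
$H\ge1$ and all $A_1,\ldots,A_H\subseteq\Y$.
\begin{itemize}
\item[$(a)$] The conditional law of $\sqrt{r_n}\,\{P(\A)-P_n(\A)\}$ given $Y_{1:n}$ converges
weakly to $\mathcal N_H(\bm0,\Sig)$.
\item[$(b)$] We have $\Sig_n\to\Sig$. If $\Sig$ is positive definite, then so is $\Sig_n$ for all
large $n$, and the conditional law of $\sqrt{r_n}\,\Sig_n^{-1/2}\{P(\A)-P_n(\A)\}$ given
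$Y_{1:n}$ converges weakly to $\mathcal N_H(\bm0,\bm I)$.
\end{itemize}
\end{theorem}

Parts $(a)$ and $(b)$ contain Propositions~1 and~2 of \citet{agnoletto2025}, respectively. Their
assumptions imply \eqref{eqn:weights}, and they further require that $(r_n)_{n\ge1}$ be monotone,
that $\sum_{n\ge1}r_n^2w_{n+1}^4<\infty$, and that $\Sig$ be positive definite. The first two
requirements are not used here, and the third is only used to invert $\Sig_n$. In addition, a
single null set serves all choices of $A_1,\ldots,A_H$.

\begin{remark}
The summability requirement does not follow from \eqref{eqn:weights}. If $w_n=e^{-\sqrt n}$,
comparison with an integral gives $s_n\sim\sqrt n\,e^{-2\sqrt n}$. With $r_n=1/s_n$ we get
$r_nw_{n+1}^2\sim n^{-1/2}$, so \eqref{eqn:weights} holds although
$\sum_{n\ge1}r_n^2w_{n+1}^4=\infty$.
\end{remark}

\subsection{Illustrative example}
\label{sec:example}

The idea is easiest to see in the two-color P\'olya urn, where $\Y=\{1,2\}$,
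$k_*(x\mid y)=\one(x=y)$, $w_n=(\alpha+n)^{-1}$ and $r_n=n$. Take $H=1$ and $A_1=\{1\}$, and write
$\theta_j=p^{(n)}_j(1)$ and $t=q(1)$. Then
\begin{equation*}
S_n=\sqrt n\sum_{j>n}\frac{\one(U_j\le\theta_{j-1})-\theta_{j-1}}{\alpha+j},
\qquad
L_n=\sqrt n\sum_{j>n}\frac{\one(U_j\le t)-t}{\alpha+j}.
\end{equation*}
The two indicators differ only if $U_j$ falls between $\theta_{j-1}$ and $t$, which has
probability $\E|\theta_{j-1}-t|\le|q_n(1)-t|+\sqrt{s_n}$. By orthogonality,
$\E(S_n-L_n)^2\le ns_n\{|q_n(1)-t|+\sqrt{s_n}\}\to0$. Thus $S_n$ has the same
$\mathcal N\{0,t(1-t)\}$ limit as the weighted Bernoulli sum $L_n$. The general proof differs
only in using the continuity of $\g$ in place of this explicit bound.

\section{Discussion}

The proof uses two properties of the \textsc{mh} kernel: the stationarity relation
\eqref{eqn:stationary}, and the continuity of $q\mapsto K_q(A\mid y)$ wherever $q(y)>0$. It
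applies without change to any family of kernels on a countable space with these properties. It
does rely on deterministic weights and on the recursive form of \eqref{eqn:rule}, so it is not a
substitute for the theorem of \citet{crimaldi2009} for general martingales.

Proposition~\ref{prop:coupling} makes no assumption on how the starting points are obtained. It
covers data that are not generated from $\PP$, as well as the permutation-averaged predictive
distributions that \citet{agnoletto2025} use in practice, provided that the starting points
converge in $\cP$. We have not studied that convergence outside $\PP$, and we make no claim about
the frequentist coverage of the resulting credible sets.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Preliminary results}

Apart from Fatou's lemma and dominated convergence, we use the following textbook facts
\citep[e.g.][]{billingsley1995}.
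\begin{itemize}
\item A bounded martingale converges almost surely, and square integrable martingale differences
are orthogonal.
\item Scheff\'e's lemma: if $q_n\to q$ in $\cP$, then $\sum_y|q_n(y)-q(y)|\to0$. Hence
convergence in $\cP$ is the same as convergence in the Euclidean norm
$\|q\|=\{\sum_yq(y)^2\}^{1/2}$.
\item L\'evy's theorem: random vectors $\bm X_n$ converge in distribution to $\bm X$ if their
characteristic functions converge pointwise to that of $\bm X$.
\item Slutsky's lemma: if $\bm X_n\to\bm X$ in distribution, $\bm R_n\to\bm0$ in probability, and
$\bm M_n\to\bm M$ are deterministic matrices, then $\bm M_n\bm X_n+\bm R_n\to\bm M\bm X$ in
distribution.
\end{itemize}

\begin{lemma}
\label{lem:continuity}
Let $q_n\to q$ in $\cP$ and let $U$ be uniform on $(0,1)$. Then
\begin{itemize}
\item[$(i)$] almost surely, $T(q_n,U)=T(q,U)$ for all large $n$;
\item[$(ii)$] $K_{q_n}(\A\mid y)\to K_q(\A\mid y)$ whenever $q(y)>0$.
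\end{itemize}
Consequently, $\g(q_n,U)\to\g(q,U)$ in $L^2$ and $\Sig(q_n)\to\Sig(q)$.
\end{lemma}

\begin{proof}
Almost surely, $U$ differs from all the partial sums of $q$, so that $y=T(q,U)$ satisfies
$\sum_{x<y}q(x)<U<\sum_{x\le y}q(x)$. Both sums have finitely many terms, so the same
inequalities hold for $q_n$ when $n$ is large. This proves $(i)$. If $q(y)>0$, then
$\gamma_{q_n}(x,y)\to\gamma_q(x,y)$ for each $x$ with $k_*(x\mid y)>0$. The terms of the series in
\eqref{eqn:kernel} are dominated by $k_*(x\mid y)$, and $(ii)$ follows. Since $q\{T(q,U)\}>0$ and
$Q_n(\A)\to Q(\A)$, we obtain $\g(q_n,U)\to\g(q,U)$ almost surely. As $\g$ is bounded, the
convergence holds in $L^2$ and the covariance matrices converge.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cid}}

By \eqref{eqn:kernel},
\begin{equation*}
\sum_{y}K_q(A\mid y)\,q(y)-Q(A)
=\sum_{x,y}\{\one_A(x)-\one_A(y)\}\min\{q(y)k_*(x\mid y),\,q(x)k_*(y\mid x)\}=0,
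\end{equation*}
because the double series converges absolutely and changes sign when $x$ and $y$ are exchanged.
This proves \eqref{eqn:stationary}. Taking $q=p_n$ and using \eqref{eqn:rule} gives
$\E\{P_{n+1}(A)\mid Y_{1:n}\}=P_n(A)$. Hence
$\PP(Y_{n+j}\in A\mid Y_{1:n})=\E\{P_{n+j-1}(A)\mid Y_{1:n}\}=P_n(A)$, which proves $(a)$.

Each bounded martingale $p_n(y)$ converges almost surely to a limit $p(y)$ with mean $p_0(y)$.
The sum $\sum_yp(y)$ has mean one and is at most one by Fatou's lemma, so it equals one almost
surely. Scheff\'e's lemma completes the proof of $(b)$. \qed

\subsection{Proof of Proposition~\ref{prop:coupling}}

We first show that the resampled predictive distributions stay close to $q$. For each $y$, the
sequence $(p^{(n)}_j(y))_{j\ge n}$ is a martingale started at the constant $q_n(y)$. The increment
$p^{(n)}_j-p^{(n)}_{j-1}$ is $w_j$ times a difference of two elements of $\cP$, so its squared
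norm is at most $2w_j^2$. Using the orthogonality of the increments and summing over $y$, we get
\begin{equation}
\E\big\|p^{(n)}_j-q\big\|^2\le\|q_n-q\|^2+2s_n,\qquad j\ge n.
\label{eqn:close}
\end{equation}

Next, let $\rho(q')=\E\|\g(q',U)-\g(q,U)\|^2$ for $q'\in\cP$. This function is bounded, and it
tends to zero as $\|q'-q\|\to0$ by Lemma~\ref{lem:continuity}. Thus, for each $\varepsilon>0$,
there is a constant $C$ such that $\rho(q')\le\varepsilon+C\|q'-q\|^2$ for all $q'\in\cP$. The
vectors $\g(p^{(n)}_{j-1},U_j)-\g(q,U_j)$, $j>n$, are martingale differences, because
$p^{(n)}_{j-1}$ is a function of $U_{n+1},\ldots,U_{j-1}$ and $\g(q',U_j)$ has mean zero for every
$q'$. By \eqref{eqn:series}, orthogonality and \eqref{eqn:close},
\begin{equation}
\E\|\bm S_n-\bm L_n\|^2
=r_n\sum_{j>n}w_j^2\,\E\big\{\rho\big(p^{(n)}_{j-1}\big)\big\}
\le r_ns_n\big\{\varepsilon+C\|q_n-q\|^2+2Cs_n\big\}.
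\label{eqn:error}
\end{equation}
The right-hand side tends to $\varepsilon$, which is arbitrary. Therefore
$\E\|\bm S_n-\bm L_n\|^2\to0$.

Finally, $\bm L_n$ is a sum of iid vectors with weights $a_{nj}=\sqrt{r_n}\,w_j$, and
\eqref{eqn:weights} says that $\sum_{j>n}a_{nj}^2\to1$ and $\sup_{j>n}a_{nj}\to0$. Fix
$\bm c\in\R^H$. The variable $\bm c^\top\g(q,U)$ is bounded, with mean zero and variance
$v=\bm c^\top\Sig(q)\bm c$, so its characteristic function satisfies
$\varphi(a)=\exp[-a^2\{v/2+o(1)\}]$ as $a\to0$. Hence
\begin{equation*}
\E\big\{\exp(\mathrm i\,\bm c^\top\bm L_n)\big\}
=\prod_{j>n}\varphi(a_{nj})\longrightarrow e^{-v/2}.
\end{equation*}
By L\'evy's theorem, $\bm L_n$ converges in distribution to $\mathcal N_H\{\bm0,\Sig(q)\}$, and by
Slutsky's lemma so does $\bm S_n$. \qed

\subsection{Proof of Theorem~\ref{th:clt}}

Fix a data sequence $(y_1,y_2,\ldots)$ such that $p_n\to p$ in $\cP$ and every $y_{1:n}$ has
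positive probability. By Theorem~\ref{th:cid}$(b)$ and the countability of $\Y$, such sequences
form a set of probability one, which does not depend on $A_1,\ldots,A_H$. Let $q_n$ and $q$ be the
values of $p_n$ and $p$ along this sequence; they are constants.

By Definition~\ref{def:mad}, given $Y_{1:n}=y_{1:n}$ the future observations form a \textsc{mad}
sequence with initial distribution $q_n$ and weights $w_{n+1},w_{n+2},\ldots$, exactly as in
\eqref{eqn:resampling}. The conditional law of $\sqrt{r_n}\{P(\A)-P_n(\A)\}$ is therefore the law
of $\bm S_n$, and $(a)$ follows from Proposition~\ref{prop:coupling}.
Lemma~\ref{lem:continuity} gives $\Sig_n\to\Sig$. If $\Sig$ is positive definite, then so is
$\Sig_n$ for large $n$, and the constant matrices $\Sig_n^{-1/2}$ converge to $\Sig^{-1/2}$.
Slutsky's lemma gives $(b)$. \qed

\section{Comparison with the martingale proof}
\label{app:comparison}

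Table~\ref{tab:comparison} lists the tools used at each stage of the two proofs. The main saving
is that the realized quadratic variation never appears. The original proof must establish its
almost sure convergence, and this is where the condition $\sum_nr_n^2w_{n+1}^4<\infty$ enters.
Fixing the data, as \citet{fong2024a} do, makes the limiting covariance deterministic, but it
still leaves a central limit theorem for dependent arrays to be invoked. The coupling replaces
that theorem with the two second moment bounds \eqref{eqn:close} and \eqref{eqn:error}.

\begin{table}[ht]
\centering
\caption{\small Tools used in the two proofs of the predictive central limit theorem.}
\label{tab:comparison}
\vspace{0.2cm}
\footnotesize
\begin{tabular}{p{3.9cm} p{6.6cm} p{4.9cm}}
\toprule
Stage & \citet{agnoletto2025} & Appendix~\ref{app:proofs}\\
\midrule
Convergence of $P_n$ & \citet{berti2004}; \citet[Theorems~1 and~4]{berti2013}
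 & Bounded martingales, Fatou, Scheff\'e\\
Convergence of covariances & Two lemmas & Lemma~\ref{lem:continuity}\\
Quadratic variation & \citet[Lemma~4.1]{crimaldi2016} & Not needed\\
Gaussian limit & \citet[Theorem~A1]{crimaldi2009}
 & \eqref{eqn:close}, \eqref{eqn:error} and an iid sum\\
Studentization & Slutsky and Cram\'er--Wold theorems for stable convergence
 & Multiplication by constant matrices\\
\bottomrule
\end{tabular}
\end{table}

We close with a point of notation. \citet{agnoletto2025} write $\Sig_n$ in terms of a kernel
$K_n$. In their proofs this kernel has target $p_n$, which gives the matrix $\Sig(p_n)$ used
here, whereas in their Definition~1 it has target $p_{n-1}$. Theorem~\ref{th:clt} holds under
either reading. Under the second, along a fixed data sequence,
$\Sig_n=\E(\bm V_n\bm V_n^\top)-Q_n(\A)Q_n(\A)^\top$ with
$\bm V_n=K_{q_{n-1}}\{\A\mid T(q_n,U)\}$. Parts $(i)$ and $(ii)$ of Lemma~\ref{lem:continuity}
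give $\bm V_n\to K_q\{\A\mid T(q,U)\}$ almost surely. Thus $\Sig_n\to\Sig$ by bounded
convergence, which is all that the proof of part $(b)$ requires.

\end{document}
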